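# Finding the Best Scoring Gaussian Ancestral Graph Requires Time $2^{\Omega(n^2)}$ under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## I. Introduction

When there are no latent variables, a directed acyclic graph (DAG) on $n$ variables with the highest Bayes Information Criterion (BIC) score can be found in time $2^n$ times a polynomial (Silander and Myllymäki 2006), although there are $2^{\Theta(n^2)}$ DAGs. To allow for latent variables, Spirtes, Richardson and Meek (1997) proposed scoring mixed ancestral graphs (MAGs), and gave a greedy search over their equivalence classes. They described the search as exponential in the worst case, and traced this cost to the step that removes an edge. Later work has produced faster heuristics (Claassen and Bucur 2022, Hu and Evans 2024) and exact methods (Rantanen *et al.* 2021, and Chen *et al.* 2021 for ancestral graphs that need not be maximal). It is natural to ask whether the $2^{O(n)}$ bound for DAGs can be recovered for MAGs.

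In this paper we show that for the multivariate normal BIC score it cannot, assuming the Exponential Time Hypothesis (ETH). Finding a best MAG from $N$ cases requires time $2^{\Omega(n^2)}$, even if any polynomial dependence on $N$ is allowed and the score is allowed to fall short by $(n\ln N)/10$. Exhaustive search is therefore optimal up to the constant in the exponent. Under Gap-ETH, the bound holds even if the score may fall short by a small constant times $n^2\ln N$, while the complete graph never falls short by more than $n^2\ln N$. Under ETH, the same time is needed just to compute the output of the greedy search. These bounds use $N=2^{O(n)}$. For $N$ polynomial in $n$ we prove each of them with exponent $\Omega(n^2/\log n)$.

The closest published results that we know of are NP-hardness theorems, for learning DAGs (Chickering 1996, Chickering *et al.* 2004) and for orienting an equivalence class of MAGs using background knowledge (Wang and Zhou 2026). They do not exclude a $2^{O(n)}$ search over MAGs.

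Several of our tools are borrowed. The correspondence between complete MAGs and partial orders is used by Bernstein *et al.* (2020). Evans (2020) compares graphical models by their geometry near independence. Packing a formula into few vertices by means of a coloring is an idea from Cygan *et al.* (2017), and Kowalik and Socała (2018) obtain a $2^{\Omega(n^2)}$ bound for list edge coloring of multigraphs. Routing networks are a standard way of putting constraints into a fixed shape (e.g. Polishchuk and Spielman 1994).

## II. Mixed Ancestral Graphs (MAGs) and Their Scores

### A. *MAGs*

We consider graphs on a set of $n$ measured variables, with edges $\to$ and $\leftrightarrow$, and at most one edge between any two vertices. $\mathbf{An}(\mathbf X)$ is the set of ancestors of members of $\mathbf X$, and includes $\mathbf X$. A graph is **ancestral** if, whenever an edge between $X$ and $Y$ has an arrowhead at $Y$, $Y$ is not an ancestor of $X$. An **inducing path** between $X$ and $Y$ is a path whose interior vertices are all colliders and all belong to $\mathbf{An}(\{X,Y\})$. A **MAG** (now usually called a maximal ancestral graph) is an ancestral graph with no inducing path between non-adjacent vertices. We write $e(M)$ for the number of edges of $M$.

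The **model** of a MAG is the set of positive definite matrices $\Sigma$ for which the normal distribution with covariance $\Sigma$ satisfies all the conditional independence relations that the MAG entails. Write
$$\Sigma(X,Y\mid\mathbf Z)=\Sigma_{XY}-\Sigma_{X\mathbf Z}\Sigma_{\mathbf{ZZ}}^{-1}\Sigma_{\mathbf ZY},\qquad \mathbf Z_{XY}=\mathbf{An}(\{X,Y\})\setminus\{X,Y\}.$$
We use two known descriptions of the model of a MAG $M$.

**Pairwise Property** (Richardson and Spirtes 2002, Sadeghi and Lauritzen 2014): A positive definite $\Sigma$ is in the model if and only if $\Sigma(X,Y\mid\mathbf Z_{XY})=0$ for every non-adjacent pair $X,Y$.

**Parameterization** (Richardson and Spirtes 2002): A positive definite $\Sigma$ is in the model if and only if $(I-\Lambda)\Sigma(I-\Lambda)^{\mathsf T}=\Omega$ for some $\Lambda$ and $\Omega$ such that $\Lambda_{YX}=0$ unless $X\to Y$, and $\Omega_{XY}=0$ unless $X=Y$ or $X\leftrightarrow Y$.

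### B. *The BIC Score*

Suppose that $N$ cases have a positive definite sample covariance matrix $S$. Let
$$\mathrm{Div}(\Sigma,S)=\ln\frac{\det\Sigma}{\det S}+\operatorname{tr}(S\Sigma^{-1})-n,$$
and let $d(M)$ be the infimum of $\mathrm{Div}(\Sigma,S)$ over the model of $M$. Then $N\,d(M)$ is the likelihood ratio statistic. With higher scores better, and up to an additive constant,
$$\mathrm{BIC}(M)=-N\,d(M)-\lambda\,e(M).$$
Here $\lambda$ may be either the usual $\ln N$ or the $\ln(nN)$ of Spirtes, Richardson and Meek. Equivalent MAGs have the same score. Multiplying $S$ by a positive number changes no score.

### C. *Greedy BIC PAG Search (GBPS)*

A MAG $M'$ is a **one edge extension** of $M$ if it has the adjacencies of $M$ and one more, and every independence that it entails is entailed by $M$. **GBPS** moves to a best scoring one edge extension for as long as this raises the score. It then removes edges for as long as this raises the score. Its output is an equivalence class, which we take to be given by any of its members. (A member can be read off the maximally oriented partial ancestral graph, or PAG, of the class in polynomial time; see Zhang 2008.) Our proofs also apply if the only extensions considered are those formed by adding an edge to a MAG equivalent to $M$.

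## III. Lower Bounds on Search

A **formula** will mean a conjunction of $m$ clauses, each with one to three literals on distinct variables, in which every variable occurs at most $b$ times. Here $b\ge3$ is a constant. Let $\mathrm{unsat}(F)$ be the smallest number of clauses of $F$ that an assignment can leave false. We use the two hypotheses in the following forms.

**ETH** (Impagliazzo and Paturi 2001): For some $b$ and some $\delta_0>0$, satisfiability of formulas cannot be decided in time $O(2^{\delta_0m})$.

**Gap-ETH** (Dinur 2016, Manurangsi and Raghavendra 2017): For some $b$ and some $\delta_0,\gamma>0$, satisfiable formulas cannot be distinguished from formulas with $\mathrm{unsat}(F)\ge\gamma m$ in time $O(2^{\delta_0m})$.

These forms follow from the usual ones by the sparsification lemma (Impagliazzo *et al.* 2001) and the linear size reduction to bounded occurrence (Papadimitriou and Yannakakis 1991).

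Say that an $N\times n$ data matrix is **admissible** if its entries are in $\{-1,0,1\}$ and its sample covariance matrix is positive definite with condition number at most 2.

**Theorem 1:** Assume ETH. There are constants $\delta,\kappa>0$ such that a MAG whose score is within $(n\ln N)/10$ of the highest score

(a) cannot be found in time $O(2^{\delta n^2})$ for all admissible data with $N\le2^{\kappa n}$;

(b) cannot be found in time $O(2^{\delta n^2/\log n})$ for all admissible data with $N\le n^{\kappa}$.

In particular, (a) excludes every running time of the form $2^{o(n^2)}N^{O(1)}$.

**Theorem 2:** Assume Gap-ETH. There are constants $\delta,\kappa>0$ for which (a) and (b) hold with $(n\ln N)/10$ replaced by $\delta n^2\ln N$.

The error in Theorem 2 is optimal up to the constant. No score is positive, and the complete graph has score $-\lambda\binom n2\ge-n^2\ln N$.

**Theorem 3:** Assume ETH. There are constants $\delta,\kappa>0$ for which (a) and (b) hold for the problem of computing an output of GBPS, started from the graph with no edges, with ties broken in any way.

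Theorem 3 applies to every algorithm with that output, whether or not it lists the candidates at each step. In its proof, the hard step is the addition of an edge.

**Theorem 4:** For integer data with a positive definite sample covariance matrix, a MAG whose score is within 1 of the highest can be found in time $2^{O(n^2)}$ times a polynomial in the length of the input.

The construction starts from the discriminating paths of Spirtes and Richardson (1997). A complete MAG on a set $\mathbf V$ is the same thing as a partial order on $\mathbf V$, and all such MAGs are equivalent. Now add one edge $A\to Q$, where $A\notin\mathbf V$ and $Q\in\mathbf V$. Whenever $Q\leftrightarrow B$ and $Q\to C$, the path $\langle A,Q,B,C\rangle$ is discriminating for $B$. So the choice between $B\to C$ and $B\leftrightarrow C$ now affects the model, and a single edge can expose order $n^2$ such choices.

We build data that force $\mathbf V$ to be complete. Certain vertices of $\mathbf V$ are nearly uncorrelated with $A$, given their ancestors, only when their ancestor sets pass a prescribed test. Transitivity of the ancestor relation links the tests together, and each vertex that fails its test costs one more edge. The difficulty does not come from fitting: on these data, Lemma 3 gives every $d(M)$ in closed form up to a factor $1+o(1)$.

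These are worst case results. Their optimal graphs are dense and their covariance matrices are close to unfaithful. They say nothing about graphs of bounded degree, about a fixed faithful distribution as $N\to\infty$, or about the multinomial score. We do not know whether the factor $\log n$ in (b) can be removed.

## Appendix

We first turn a formula into a table, and then turn the table into data. Throughout, $m$ is sufficiently large, and constants may depend on $b$.

### A. *From Formulas to Tables*

A **table** of order $k=2h\ge4$ has $k$ columns and $s\le k$ rows, which together are its **lines**. It is specified by a quadratic form
$$q(z)=\sum_{a\ne a'}q_{aa'}z_az_{a'}$$
on $\{0,1\}^k$, with symmetric positive integer coefficients, and by affine functions with integer coefficients
$$\alpha_j(z)=\alpha_{j0}+\sum_a\alpha_{ja}z_a\quad(j\le k),\qquad \beta_i(z)=\beta_{i0}+\sum_a\beta_{ia}z_a\quad(i\le s).$$
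Let $|z|$ be the number of ones in $z$. Column $j$ **accepts** $x$ if $|x|=h$ and $q(x)+\alpha_j(x)=0$. Row $i$ **accepts** $y$ if $|y|=h$ and $q(y)+\beta_i(y)=0$.

A **partial solution** retains some of the lines. It gives each retained column $j$ a vector $x^j$ that it accepts, and each retained row $i$ a vector $y^i$ that it accepts, so that
$$x^j_i\,y^i_j=0\quad\text{whenever column $j$ and row $i$ are both retained.}\tag{1}$$
The **defect** $\Delta$ of the table is the smallest number of lines that a partial solution can omit.

**Lemma 1:** Let $F$ be a formula and let $1\le L\le m$ be an integer. In polynomial time we can form a square grid of side $s=\Theta(\sqrt{mL})$, whose rows and columns are each divided into $G=O(\sqrt{m/L})$ groups of equal size, and place each variable in a column and each clause in a row, so that the following hold. (An occurrence of a variable in a clause lies in the cell where their column and row cross.)

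(i) Distinct occurrences lie in distinct cells.

(ii) The occurrences in one column and one row group all belong to a single variable. The occurrences in one row and one column group all belong to a single clause.

Consequently each column holds at most $G$ variables, and each row at most $G$ clauses.

Proof. Let $f=\lceil\sqrt{m/L}\rceil$ and $G=9bf+1$. There are at most $3m\le3f^2L$ variables. Distribute them over $f$ of the column groups, at most $3fL$ to a group. Each column group then has at most $3bfL$ occurrences.

Assign the clauses to row groups one at a time. Call a pair of a column group and a row group full if it already contains at least $L$ occurrences. A column group belongs to at most $3bf$ full pairs, and a clause meets at most three column groups. So some row group forms no full pair with any of them, and we put the clause there. In the end each pair contains at most $L+2$ occurrences.

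Say that two variables in one column group conflict if both occur in the same row group, and define conflicts between clauses symmetrically. Each variable or clause has at most $b(L+1)$ conflicts. Give each group $b(L+1)+1$ lines, and greedily place conflicting objects in different lines. This gives (ii). Two occurrences in one cell would have the same variable and the same clause by (ii), which gives (i). ∴

**Lemma 2:** From a formula $F$ we can construct in polynomial time a table of either of the following kinds:

(a) $k=\Theta(\sqrt m)$, with coefficients of absolute value at most $2^{O(k)}$;

(b) $k=\Theta(\sqrt{m\log m})$, with coefficients of absolute value at most $k^{O(1)}$.

If $F$ is satisfiable then $\Delta=0$. In every case $\Delta=\Omega(k\cdot\mathrm{unsat}(F)/m)$.

Proof. Apply Lemma 1, with $L=1$ for (a) and $L=\lceil\log_2m\rceil$ for (b). We give each line a list of clauses on the first $s$ positions of its vector.

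- Column $j\le s$ has the clause $x_i\vee x_{i'}$ whenever its cells in rows $i$ and $i'$ hold occurrences of one variable with opposite signs.
- For each clause of $F$ placed in row $i$, that row has the disjunction of the $y_j$ over the columns $j$ that hold the clause's occurrences.
- Columns $j>s$ have empty lists.

We will choose $q$, $\alpha_j$ and $\beta_i$ so that

(∗) an assignment to the first $s$ positions extends to a vector accepted by a line if and only if it satisfies that line's list.

For the moment, ignore the requirement $|z|=h$ and the positivity of the $q_{aa'}$. For a clause $c$, let $\sigma_c(z)$ be its number of true literals, which is an affine function of $z$.

For (a), take $q=0$. Number the clauses of a line $c=1,2,\ldots$; there are at most $b^2G$ of them. Give clause $c$ two further positions $v_c,w_c$, and give the line the affine function
$$\sum_c4^c(\sigma_c-1-v_c-w_c).$$
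Each term in parentheses is an integer of absolute value at most 3. So the sum is zero exactly when all these terms are zero, and this can be arranged exactly when every $\sigma_c\ge1$.

For (b), take a Beneš network with between $bG$ and $2bG$ inputs. It has $O(G\log G)=O(s)$ vertices and edges. Any one-to-one assignment of outputs to inputs can be realized by vertex-disjoint paths, found in polynomial time (Beneš 1965, Leighton 1992). Add a position for each vertex of the network. Allot $b$ inputs to each of the $G$ groups of the first $s$ positions, and mark off $G$ disjoint blocks of $b$ outputs. The **potential clauses**, which are the same for all lines, are:

- the two clauses stating that a position in a group equals an input allotted to that group, for every such position and input;
- the two clauses stating that the ends of an edge of the network are equal, for every edge;
- every disjunction of one to three outputs from the same block.

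There are $O(s)$ potential clauses. By Lemma 1, a given line has at most $b$ occurrences in each group, and holds at most $G$ variables or clauses of $F$. Give each of these variables or clauses its own block, and route its occurrences to that block, along paths that are all disjoint. Call the equalities along these paths **active** for the line, together with the copies of the line's clauses on the outputs. An assignment to the first $s$ positions extends to one satisfying the active clauses exactly when it satisfies the line's list.

Give each potential clause three further positions $u_c,v_c,w_c$, and give the line the function
$$\sum_{c\text{ potential}}(\sigma_c+u_c-1-v_c-w_c)^2+\sum_{c\text{ active}}u_c.$$
Each square can always be made zero, and it can be made zero with $u_c=0$ exactly when $c$ is satisfied. So the function can be made zero exactly when the active clauses hold. Since $z_a^2=z_a$, the function is an integer affine function plus a quadratic form $q$ that does not depend on the line. The $q_{aa'}$ are integers because the cross terms of a square have even coefficients.

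In both cases let $h$ be the number of positions used so far, and add $h$ positions with zero coefficients. These can be filled so that $|z|=h$. Finally, add the same integer to every $q_{aa'}$ to make them positive. On vectors with $|z|=h$ this changes $q$ by a constant, which we subtract from each affine function. Now (∗) holds and $k=2h=\Theta(s)$.

Suppose that an assignment satisfies $F$. For $i,j\le s$, set $x^j_i=1$ exactly when the cell holds a false literal, and $y^i_j=1$ exactly when it holds a true literal. For $j>s$ and $i\le s$, set $x^j_i=0$. By (∗) these values extend to accepted vectors. They satisfy (1), so $\Delta=0$.

Conversely, take a partial solution that omits $\Delta$ lines. In a retained column, the occurrences of a variable that have $x^j_i=0$ all have the same sign. So there is an assignment that makes all these occurrences true. By (∗) and (1), it satisfies each clause that lies in a retained row and has all its variables in retained columns. An omitted line affects at most $bG$ clauses. Hence $\mathrm{unsat}(F)\le bG\Delta$, and $G=O(m/k)$. ∴

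### B. *The Score Near Independence*

Let $\|\cdot\|$ be the Frobenius norm. For a MAG $M$, call $S(X,Y\mid\mathbf Z_{XY})$ the **residual** of the non-adjacent pair $X,Y$. Let $r(M)^2$ be the sum of the squared residuals.

**Lemma 3:** If $\|S-I\|\le\rho$ and $n\rho$ is less than a sufficiently small absolute constant, then $d(M)=(1+O(n\rho))\,r(M)^2$ for every MAG $M$.

Proof. Let $\mathcal B$ be the ball of symmetric matrices within $4\rho$ of $S$. It contains $I$. Let $P(\Sigma)$ be the vector of the values $\Sigma(X,Y\mid\mathbf Z_{XY})$ for the non-adjacent pairs, and put $r=r(M)=\|P(S)\|$. Write $P(\Sigma)=(\Sigma_{XY})-H(\Sigma)$, so that $H$ has the entries $\Sigma_{X\mathbf Z}\Sigma_{\mathbf{ZZ}}^{-1}\Sigma_{\mathbf ZY}$.

On $\mathcal B$, the two outer factors of such an entry have norm at most $5\rho$, and the middle factor has operator norm at most 2. So each entry has Lipschitz constant at most $20\rho+100\rho^2\le30\rho$, and $H$ has Lipschitz constant at most $\ell=30n\rho$. Thus $P$ has Lipschitz constant at most $1/\sqrt2+\ell$. Since $P(I)=0$, we have $r\le\rho$. By the Pairwise Property, every point of the model in $\mathcal B$ is at distance at least $r/(1/\sqrt2+\ell)$ from $S$.

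For the reverse bound, let $E(z)$ be the symmetric matrix with the entries of $z$ at the non-adjacent pairs and zeros elsewhere. Then $\|E(z)\|=\sqrt2\|z\|$, and
$$z\mapsto H(S+E(z))-H(S)-P(S)$$
is a contraction of the ball $\|z\|\le2r$ into itself. Its fixed point satisfies $P(S+E(z))=0$ and $\|z\|\le r/(1-\sqrt2\ell)$. Hence the distance from $S$ to the model is $\sqrt2\,r\,(1+O(n\rho))$, which is less than $2\rho$.

Finally, $\mathrm{Div}(\Sigma,S)$ is the sum of $\ln\mu+1/\mu-1$ over the eigenvalues $\mu$ of $S^{-1/2}\Sigma S^{-1/2}$. It therefore equals $(\tfrac12+O(\rho))\|\Sigma-S\|^2$ on $\mathcal B$, and it increases along every ray from $S$. So points outside $\mathcal B$ do not affect the infimum, and the lemma follows. ∴

### C. *From Tables to Data*

Fix a table and an integer $t\ge1$. The variables are $A_1,\ldots,A_t$ together with $\mathbf V=\{Q\}\cup\mathbf W$, where $\mathbf W=\mathbf B\cup\mathbf C\cup\mathbf D$ and
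$$\mathbf B=\{B_1,\ldots,B_k\},\qquad\mathbf C=\{C_1,\ldots,C_k\},\qquad\mathbf D=\{D_1,\ldots,D_s\}.$$
The vertex $C_j$ stands for column $j$, and $D_i$ for row $i$. Put $p=|\mathbf V|$ and $n=p+t$.

Let $K$ be the maximum of $n$ and the absolute values of the coefficients of the table. Put
$$J=K^{14},\qquad\eta=J^{-c_0},\qquad N=\eta^{-14}/J,$$
where $c_0$ is a sufficiently large integer constant. We write $O^*(\eta^a)$ for a quantity of absolute value at most $J^{c_1}\eta^a$, where $c_1$ is an absolute constant that does not depend on $c_0$. Thus $c_0$ can be fixed so that each $O^*(\eta)$ below is as small as needed. After that, we assume that $K$ is sufficiently large.

We define a symmetric matrix $\Gamma$ with unit diagonal, and a vector $g$, both indexed by $\mathbf W$. For $X\in\mathbf W$ and $\mathbf T\subseteq\mathbf W\setminus\{X\}$, write
$$\psi(X\mid\mathbf T)=g_X-g_{\mathbf T}^{\mathsf T}\Gamma_{\mathbf{TT}}^{-1}\Gamma_{\mathbf TX}.$$
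Schur complements can be taken in stages, so for disjoint $\mathbf U$ and $\mathbf T$,
$$\psi(X\mid\mathbf U\cup\mathbf T)=\psi(X\mid\mathbf U)-\psi(\mathbf T\mid\mathbf U)^{\mathsf T}\,\Gamma(\mathbf T,\mathbf T\mid\mathbf U)^{-1}\,\Gamma(\mathbf T,X\mid\mathbf U).\tag{2}$$
For $a\ne a'$ and $i\ne i'$, set
$$\Gamma_{B_aB_{a'}}=\eta q_{aa'},\qquad\Gamma_{C_aC_{a'}}=J\eta q_{aa'},\qquad\Gamma_{D_iD_{i'}}=\eta.$$
For all $a,i,j$, set
$$\Gamma_{B_aC_j}=\eta-\eta^2\alpha_{ja},\qquad\Gamma_{B_aD_i}=\begin{cases}J\eta&a\ne i,\\-J\eta&a=i,\end{cases}\qquad g_{B_a}=1,\qquad g_{C_j}=h\eta+\eta^2\alpha_{j0}.$$

Let $\mathbf U_i=\mathbf B\setminus\{B_i\}$ and $\theta=1-h\le-1$. The entries chosen so far determine $\psi(C_j\mid\mathbf U_i)=\theta\eta+O^*(\eta^2)$, which is not zero. Choose the remaining entries $\Gamma_{C_jD_i}$ and $g_{D_i}$ to be the unique rational numbers for which
$$\begin{aligned}\psi(C_j\mid\mathbf U_i)\,\Gamma(C_j,D_i\mid\mathbf U_i)&=\theta\eta\,(\eta-J\eta^2\beta_{ij}),\\ \psi(D_i\mid\mathbf U_i)&=\theta\eta\,(h\eta+J\eta^2\beta_{i0}).\end{aligned}\tag{3}$$
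It follows that $\Gamma_{C_jD_i}=\eta+O^*(\eta^2)$ and $g_{D_i}=(k-1)J\eta+O^*(\eta^2)$. Every off-diagonal entry of $\Gamma$ is $O^*(\eta)$, and conditioning changes any entry of $\Gamma$ by $O^*(\eta^2)$.

**Lemma 4:** For $\mathbf T\subseteq\mathbf W$, let $x$ and $y$ be the indicator vectors of $\mathbf T\cap\mathbf B$ and $\mathbf T\cap\mathbf C$.

(i) If $C_j\notin\mathbf T$ and $|\psi(C_j\mid\mathbf T)|\le J\eta^3/2$, then column $j$ accepts $x$.

(ii) If $D_i\notin\mathbf T$ and $|\psi(D_i\mid\mathbf T)|\le J\eta^3/2$, then $B_i\notin\mathbf T$ and row $i$ accepts $y$.

(iii) If $\mathbf T\subseteq\mathbf B$ and column $j$ accepts $x$, then $|\psi(C_j\mid\mathbf T)|\le5K^5\eta^3$.

(iv) If $\mathbf T\setminus\mathbf C=\mathbf U_i$ and row $i$ accepts $y$, then $|\psi(D_i\mid\mathbf T)|\le5K^5\eta^3$.

Proof. Let $\mathbf U=\mathbf T\cap\mathbf B$, and write $\Gamma_{\mathbf{UU}}=I+\eta R$. Here $R$ is a principal submatrix of $(q_{aa'})$, with zero diagonal, so $\|R\|\le K^2$. Substituting $\Gamma_{\mathbf{UU}}^{-1}=I-\eta R+\eta^2R^2\Gamma_{\mathbf{UU}}^{-1}$ gives
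$$\psi(C_j\mid\mathbf U)=\eta(h-|x|)+\eta^2\bigl(q(x)+\alpha_j(x)\bigr)+\xi,\tag{4}$$
where, with $\alpha=(\alpha_{ja})_{B_a\in\mathbf U}$,
$$\xi=-\eta^3\,\mathbf 1^{\mathsf T}R\alpha-\eta^2\,\mathbf 1^{\mathsf T}R^2\Gamma_{\mathbf{UU}}^{-1}(\eta\mathbf 1-\eta^2\alpha).$$
Thus $|\xi|\le K^4\eta^3+4K^5\eta^3\le5K^5\eta^3$, which proves (iii). In the same way,
$$\psi(D_i\mid\mathbf U)=J\eta\,(k-1-|x|+2x_i)+O^*(\eta^2).\tag{5}$$
The integer in parentheses is zero only when $\mathbf U=\mathbf U_i$. Both (4) and (5) are $O^*(\eta)$. So by (2), replacing $\mathbf U$ with $\mathbf T$ changes them by only $O^*(\eta^2)$.

For (i), the term of order $\eta$ must therefore vanish, so $|x|=h$. By (4), $\psi(C_{j'}\mid\mathbf U)=O^*(\eta^2)$ for every $j'$. Then (2) and (5) give
$$\psi(C_j\mid\mathbf T)=\eta^2\Bigl[q(x)+\alpha_j(x)-J\sum_{D_i\in\mathbf T}(h-1+2x_i)\Bigr]+O^*(\eta^3).$$
The bracket is an integer, so it is zero. Each term of the sum is at least 1, and $|q(x)+\alpha_j(x)|\le2K^3<J$. Hence the sum is empty and $q(x)+\alpha_j(x)=0$.

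For (ii), the term of order $\eta$ forces $\mathbf U=\mathbf U_i$, so $B_i\notin\mathbf T$. By (5), $\psi(D_{i'}\mid\mathbf U_i)=2J\eta+O^*(\eta^2)$ for $i'\ne i$. Then (2) and (3) give
$$\psi(D_i\mid\mathbf T)=\eta^2\bigl[\theta(h-|y|)-2J\,|\mathbf T\cap\mathbf D|\bigr]+O^*(\eta^3).$$
Again the bracket is zero. Since $|\theta(h-|y|)|<J$, it follows that $\mathbf T\cap\mathbf D=\emptyset$ and $|y|=h$.

Now consider any $\mathbf T$ with $\mathbf T\setminus\mathbf C=\mathbf U_i$, and apply (2) to $\mathbf U_i$ and $\mathbf T\cap\mathbf C$. The inverse matrix in (2) has diagonal entries $1+O^*(\eta^2)$ and off-diagonal entries $-J\eta q_{jj'}+O^*(\eta^2)$. The vectors on its two sides have entries $\theta\eta+O^*(\eta^2)$ and $\eta+O^*(\eta^2)$, and (3) gives the products of their corresponding entries exactly. Hence
$$\psi(D_i\mid\mathbf T)=\theta\eta^2(h-|y|)+\theta J\eta^3\bigl(q(y)+\beta_i(y)\bigr)+O^*(\eta^4).$$
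This proves (iv). Since $|\theta|\ge1$, it also shows that the integer $q(y)+\beta_i(y)$ is zero in (ii). ∴

Next define a symmetric matrix $S^0$ on all $n$ variables. On $A_1,\ldots,A_t$ it is the identity. For $X,Y\in\mathbf W$ (possibly equal),
$$S^0_{QQ}=1,\quad S^0_{QX}=\eta,\quad S^0_{XY}=\Gamma_{XY}+\eta^2,\quad S^0_{A_lQ}=\eta^3,\quad S^0_{A_lX}=\eta^4(1-g_X).$$
Conditioning on $Q$ leaves covariance $\Gamma$ on $\mathbf W$, and covariance $-\eta^4g$ between $A_l$ and $\mathbf W$. So for $\mathbf T\subseteq\mathbf W$ and $X\in(\mathbf C\cup\mathbf D)\setminus\mathbf T$,
$$\begin{aligned}S^0(A_l,X\mid\{Q\}\cup\mathbf T)&=-\eta^4\psi(X\mid\mathbf T),\\ S^0(A_l,X\mid\mathbf T)&=\eta^4+O^*(\eta^5),\\ S^0(A_l,Q\mid\mathbf T)&=\eta^3+O^*(\eta^5).\end{aligned}\tag{6}$$
Given any subset of $\mathbf V$, the covariance of two distinct $A$'s is $O^*(\eta^6)$, and that of an $A$ with a vertex of $\mathbf V$ is $O^*(\eta^3)$. Adding other $A$'s to the conditioning sets therefore changes the quantities in (6) by $O^*(\eta^9)$.

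Let $S$ be $S^0$ with each entry rounded to the nearest multiple of $\eta^9$. This changes each partial covariance by $O^*(\eta^9)$. We have $\|S-I\|=O^*(\eta)$, so Lemma 3 applies and gives
$$d(M)=(1+O^*(\eta))\,r(M)^2.\tag{7}$$

To obtain data, note that $Y=\eta^{-9}S$ is a diagonally dominant integer matrix. In terms of the standard basis vectors $\mathbf e_u$,
$$Y=\sum_{u<v}|Y_{uv}|\,(\mathbf e_u\pm\mathbf e_v)(\mathbf e_u\pm\mathbf e_v)^{\mathsf T}+\sum_u\Bigl(Y_{uu}-\sum_{v\ne u}|Y_{uv}|\Bigr)\mathbf e_u\mathbf e_u^{\mathsf T},$$
where the sign is that of $Y_{uv}$. Take as cases these vectors, with their multiplicities, together with their negatives. There are at most $2\operatorname{tr}Y\le4n\eta^{-9}\le N$ of them. Add zero vectors to make $N$ cases. The sample mean is zero and the sample covariance is a positive multiple of $S$. So the data are admissible, and we may compute scores from $S$. The whole construction takes time polynomial in $N$, and $N=K^{O(1)}$.

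Say that a MAG **fits** if each of its residuals is less than $J\eta^7/4$ in absolute value. Let
$$e^*=\binom p2+t(1+\Delta).$$

**Lemma 5:** For these data:

(i) A MAG that does not fit has score at most $-\lambda n^2$.

(ii) A MAG that fits has at least $e^*$ edges.

(iii) Some MAG $M^*$ has $e^*$ edges and score at least $-\lambda e^*-1$. In $M^*$ the set $\mathbf V$ is complete, and if $\Delta=0$ the only other edges are $A_l\to Q$.

Proof. (i) By (7), $N\,d(M)\ge\tfrac12N(J\eta^7/4)^2=J/32$. This exceeds $\lambda n^2$, because $J=K^{14}$, $n\le K$ and $\lambda=O(\log K)$.

(ii) Every partial covariance between two vertices of $\mathbf V$ is at least $\eta/2$ in absolute value. So $\mathbf V$ is complete. It suffices to show that each $A_l$ has at least $1+\Delta$ neighbors in $\mathbf V$.

Fix $l$. By the third line of (6), $A_l$ is adjacent to $Q$. Retain the lines whose vertices are not adjacent to $A_l$. For such a vertex $X$, put $\mathbf T_X=\mathbf Z_{A_lX}\cap\mathbf W$. By the second line of (6), $Q\in\mathbf Z_{A_lX}$. By the first line, $|\psi(X\mid\mathbf T_X)|\le J\eta^3/2$.

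Give a retained column $j$ the indicator vector $x^j$ of $\mathbf T_{C_j}\cap\mathbf B$, and a retained row $i$ the indicator vector $y^i$ of $\mathbf T_{D_i}\cap\mathbf C$. These are accepted, by Lemma 4. Suppose that $x^j_i=y^i_j=1$. Then $B_i\in\mathbf{An}(\{A_l,C_j\})$ and $C_j\in\mathbf{An}(\{A_l,D_i\})$. By transitivity $B_i\in\mathbf T_{D_i}$, contrary to Lemma 4(ii). So (1) holds and we have a partial solution. It omits at least $\Delta$ lines, and their vertices are all adjacent to $A_l$.

(iii) Take a partial solution that omits $\Delta$ lines. Define a relation $\prec$ on $\mathbf V$ by the following rules:

- $Q\prec X$ for every $X\in\mathbf C\cup\mathbf D$;
- if column $j$ is retained, $B_a\prec C_j$ whenever $x^j_a=1$;
- if row $i$ is retained, $B_a\prec D_i$ whenever $a\ne i$, and $C_j\prec D_i$ whenever $y^i_j=1$.

If $B_a\prec C_j\prec D_i$, then $a\ne i$ by (1), and so $B_a\prec D_i$. Hence $\prec$ is a strict partial order. Form $M^*$ by putting $X\to Y$ when $X\prec Y$, and $X\leftrightarrow Y$ when $X$ and $Y$ are incomparable. Then add an edge from each $A_l$ into $Q$ and into the vertex of each omitted line. This graph is ancestral and has $e^*$ edges.

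Every non-adjacent pair has the form $A_l,X$, and $A_l$ has no ancestor but itself. On an inducing path between them, the vertex next to $X$ would thus be an ancestor of $X$ with an arrowhead at it on its edge to $X$. This is impossible, so $M^*$ is a MAG.

The pairs $A_l,A_{l'}$ and $A_l,B_a$ have empty conditioning sets and zero residuals. Any other non-adjacent pair consists of some $A_l$ and the vertex $X$ of a retained line. Its conditioning set consists of the predecessors of $X$ under $\prec$, which include $Q$, and the other $A$'s. By (6) and Lemma 4(iii) and (iv), its residual is at most $5K^5\eta^7+O^*(\eta^9)\le6K^5\eta^7$ in absolute value. By (7),
$$N\,d(M^*)\le2N\cdot\frac{n^2}2\cdot36K^{10}\eta^{14}\le\frac{36K^{12}}J\le1.\qquad∴$$

The next lemma is needed only for the greedy search.

**Lemma 6:** If a MAG is not complete, some edge can be added to it to form a one edge extension.

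Proof. Among the non-adjacent pairs, choose $X,Y$ with $\mathbf{An}(\{X,Y\})$ maximal under inclusion. If one of them is an ancestor of the other, add a directed edge in that direction. Otherwise add $X\leftrightarrow Y$. The ancestor relation is unchanged, so the new graph is ancestral.

Suppose that it has an inducing path between non-adjacent vertices $X'$ and $Y'$. Neither of these is an ancestor of the other. For if $X'\in\mathbf{An}(\{Y'\})$, say, the collider next to $Y'$ on the path would be an ancestor of $Y'$, which is impossible. The path uses the new edge, so $\mathbf{An}(\{X,Y\})\subseteq\mathbf{An}(\{X',Y'\})$. The two sets are equal by the choice of $X,Y$. Comparing their maximal elements in the ancestor order gives $\{X',Y'\}=\{X,Y\}$, a contradiction.

So the new graph is a MAG. Adding an edge destroys no connecting path, so it entails no new independence. ∴

### D. *Proofs of the Theorems*

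We will take $t=k$ or $t=1$, so that $k\le n\le5k$. With a table of kind (a), $n^2=O(m)$ and $N=2^{O(n)}$. With a table of kind (b), $n^2/\log n=O(m)$ and $N=n^{O(1)}$. These bounds on $N$ determine $\kappa$. In both cases the data are constructed in time $2^{o(m)}$. So for small enough $\delta$, an algorithm with either of the excluded running times would run on these data in time $O(2^{\delta_0m})$. It remains to show that its output answers the question about $F$.

**Proof of Theorems 1 and 2.** Take $t=k$. Suppose that the score of $M$ is within $\varepsilon\le\lambda n^2/4$ of the highest. By Lemma 5(iii), and since $e^*\le n^2/2$,
$$\mathrm{BIC}(M)\ge-\lambda e^*-1-\varepsilon>-\lambda n^2.$$
So $M$ fits, by Lemma 5(i). Lemma 5(ii) and the inequality $\mathrm{BIC}(M)\le-\lambda e(M)$ now give
$$k\Delta\ \le\ e(M)-\binom p2-k\ \le\ k\Delta+\frac{1+\varepsilon}\lambda.\tag{8}$$

For Theorem 1, $\varepsilon=(n\ln N)/10$, so $(1+\varepsilon)/\lambda\le1+k/2<k$. By (8), the number of edges of $M$ determines $\Delta$. By Lemma 2, $F$ is satisfiable if and only if $\Delta=0$. This contradicts ETH.

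For Theorem 2, Lemma 2 gives a constant $\gamma'>0$ such that $\Delta\ge\gamma'k$ whenever $\mathrm{unsat}(F)\ge\gamma m$. In that case the middle expression in (8) is at least $\gamma'k^2$. If $F$ is satisfiable and $\varepsilon=\delta n^2\ln N$, it is at most $1+25\delta k^2$. For small enough $\delta$ the number of edges separates the two cases, which contradicts Gap-ETH. ∴

Theorems 1 and 2 also hold if the search ranges over the MAGs of Richardson and Spirtes (2002) that have undirected edges to represent selection bias. For these graphs the Pairwise Property holds with anterior vertices in place of ancestors, and the anterior relation is transitive. Lemma 3 and Lemma 5(i) and (ii) use nothing else about MAGs, and $M^*$ is still a candidate.

**Proof of Theorem 3.** Take $t=1$, and write $A=A_1$. Every residual equals $S_{XY}+O^*(\eta^2)$. So by (7), for every MAG $M$,
$$d(M)=\sum_{X,Y\text{ non-adjacent}}S_{XY}^2+O^*(\eta^3).$$
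A one edge extension therefore lowers $d$ by at least $\eta^2/2$ if its new adjacency lies within $\mathbf V$. It changes $d$ by only $O^*(\eta^3)$ if its new adjacency involves $A$.

While $A$ is isolated and $\mathbf V$ is incomplete, an extension of the first kind exists, by Lemma 6 applied to the subgraph on $\mathbf V$. Since $N\eta^2/2>\lambda$, GBPS takes one of them. So it reaches the equivalence class in which $\mathbf V$ is complete and $A$ is isolated. The members of this class do not fit, by (6).

Suppose that $F$ is satisfiable. Then $M^*$ is formed by adding the edge $A\to Q$ to a member of this class. The next step therefore raises the score to at least $-\lambda(\binom p2+1)-1$, and later steps do not lower it. By Lemma 5(i) the output fits, and since $\lambda>1$ it has at most $\binom p2+1$ edges.

If $F$ is not satisfiable, then $\Delta\ge1$, and by Lemma 5(ii) no MAG has both of these properties. Both can be checked in polynomial time, which contradicts ETH. ∴

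**Proof of Theorem 4.** There are at most $4^{\binom n2}$ graphs, and each can be tested in polynomial time for being a MAG. So it suffices to compute each $d(M)$ to within $1/(4N)$ in the stated time.

The model is closed under multiplication by positive numbers. Optimizing over this factor shows that $d(M)$ is the infimum of $\ln(\det\Sigma/\det S)$ over the $\Sigma$ in the model with $\operatorname{tr}(S\Sigma^{-1})=n$. For a rational number $a$, consider whether some such $\Sigma$ has $\det\Sigma\le a\det S$. Take as unknowns the free entries of $\Lambda$ and $\Omega$, matrices $\Sigma$ and $\Pi$, a triangular matrix $R$, and numbers $\tau_0,\ldots,\tau_n,w$. The question is whether the system
$$(I-\Lambda)\Sigma(I-\Lambda)^{\mathsf T}=\Omega,\qquad\Sigma=RR^{\mathsf T},\qquad\Sigma\Pi=I,\qquad\operatorname{tr}(S\Pi)=n,$$
$$\tau_0=1,\qquad\tau_i=\tau_{i-1}R_{ii}^2\ \ (1\le i\le n),\qquad\tau_n+w^2=a\det S$$
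has a real solution.

Summing squares turns the system into a single equation of degree at most 6 in $O(n^2)$ unknowns. Whether an equation of bounded degree in $\nu$ unknowns has a real solution can be decided in time $2^{O(\nu)}$ times a polynomial in the length of its coefficients (Renegar 1992). Every model contains the diagonal of $S$, so $1\le\exp d(M)\le\prod_XS_{XX}/\det S$. Bisection on $a$ therefore reaches the required accuracy in polynomially many steps. ∴
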